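# Write, Read, Erase: An Elementary Proof of Universality for Autoregressive Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a short constructive proof that three affine autoregressive blocks with alternating orderings approximate every probability density on $\mathbb R^D$ in $L^1$, for every $D\ge3$. This universality was asserted by Gu et al. (2025), with a sketch based on infinite Gaussian mixtures. Our proof replaces the mixtures by three explicit maps: (1) the first block writes the address of a histogram cell into one coordinate, (2) the second reads the address and distributes its digits, and (3) the third erases the bookkeeping. The target need not be continuous. The original statement does not restrict $D$, but it is false for $D=1$. For $D=2$ we prove $L^1$ universality with four or more blocks, and weak universality with three. The one case we do not settle is $L^1$ approximation with exactly three blocks in the plane.

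## 1 Introduction

Affine autoregressive flows (Kingma et al., 2016; Papamakarios et al., 2017) transform Gaussian noise one coordinate at a time, using a shift and a scale computed from the preceding coordinates. A single block has only Gaussian conditionals. Stacks of blocks with alternating orderings, on the other hand, are strong image models (Zhai et al., 2024). To explain this, the STARFlow paper (Gu et al., 2025, Proposition 1) asserts that $T\ge3$ blocks approximate every continuous density on $\mathbb R^D$. Its appendix specifies that approximation is meant in $L^1$.

The argument given there expresses the conditionals of the flow as Gaussian mixtures and then invokes the density of such mixtures. This places the model inside a dense class. One must still show that the required mixtures can be realized, for all coordinates at once, by conditioners that they share. The sketch does not take this step, and we know of no complete proof in the literature. The closest rigorous result, due to Koehler et al. (2021), uses three layers but gives Wasserstein approximation, which does not control densities.

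In this paper we construct the flow directly. We write down an exact sampler for a histogram and check that three blocks compute it outside an event of small probability. The proof needs no mixture approximation, optimal transport or theory of diffeomorphisms. It establishes the assertion for all $D\ge3$ and $T\ge3$. Dimensions one and two, including the case left open, are treated in §3.4.

## 2 Preliminaries

### 2.1 Total Variation

For random vectors, or their laws, let
$$\mathrm{TV}(X,Y)=\sup_A|\Pr(X\in A)-\Pr(Y\in A)|.$$
For densities $p,q$ this equals $\frac12\|p-q\|_1$. We use three standard facts:

- Applying the same Borel map to $X$ and $Y$ cannot increase $\mathrm{TV}$.
- $\mathrm{TV}(X,Y)\le\Pr(X\ne Y)$.
- Densities that converge almost everywhere to a density converge in $L^1$ (Scheffé's lemma).

### 2.2 Autoregressive Flows

A *forward block* is a bijection $z\mapsto x$ of $\mathbb R^D$ of the form
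$$x_d=\mu_d(x_{<d})+\sigma_d(x_{<d})\,z_d,\qquad \sigma_d>0,\quad d=1,\dots,D.\tag{1}$$
A *backward block* uses $x_{>d}$ in place of $x_{<d}$. A *$T$-block flow* applies $T$ blocks of alternating directions to a standard Gaussian vector.

The *conditioners* $(\mu_d,\log\sigma_d)_{d\le D}$ are computed by neural networks. Like Gu et al., we assume that the networks are expressive. Precisely, they must approximate any tuple of continuous conditioners uniformly on compact sets. One ReLU network per conditioner suffices, since one-hidden-layer ReLU networks approximate every continuous function on $\mathbb R^k$ uniformly on compact sets (Leshno et al., 1993).

It is convenient to allow arbitrary Borel conditioners. In (1), $x_{<d}$ and $z_{<d}$ are Borel functions of each other, so two Borel blocks of the same direction compose to a single one. The following routine lemma, proved in Appendix A.1, shows that this freedom costs nothing.

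> **Lemma 1.** (a) If the conditioners of blocks $F_j$ converge almost everywhere to those of a block $F$ of the same direction, then $\mathrm{TV}(F_j(Z),F(Z))\to0$ for every $Z$ with a density.
>
> (b) The law of a $T$-block flow with Borel conditioners is a $\mathrm{TV}$ limit of laws of $T$-block flows with network conditioners.

## 3 Write, Read, Erase

We first state the result and reduce it to histograms (§3.1). We then describe an exact sampler (§3.2) and implement it with three blocks (§3.3).

### 3.1 Why Are Three Blocks Enough?

> **Proposition 1.** Let $D\ge3$ and $T\ge3$. For every probability density $p$ on $\mathbb R^D$ and every $\delta>0$, there is a $T$-block flow with network conditioners whose density $q$ satisfies $\|q-p\|_1<\delta$. The direction of the first block may be prescribed.

*Proof.* By Lemma 1 we may use Borel conditioners. Appending identity blocks reduces the claim to $T=3$. Reversing the coordinates if necessary, we may take the directions to be forward, backward, forward.

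Call a density a *histogram* if it vanishes outside a cube and is a positive constant on each cell of a regular grid on that cube. Histograms are $L^1$-dense among densities: take a compactly supported continuous approximation, average it over small cells, and mix in a little of the uniform density on the cube. A translation and a dilation can be absorbed into the last block. We may therefore assume that $p$ is a histogram on $[0,m)^D$ with unit cells.

Similarly, a dilation can be absorbed into the first block. We take the input to be $z\sim\mathcal N(0,n^2I)$, with $n$ large.

### 3.2 An Exact Sampler

**Flattening the noise.** Let $\varphi$ be the density of $\mathcal N(0,n^2)$. Let $g$ be obtained by averaging $\varphi$ over each interval $[j,j+1)$, $j\in\mathbb Z$. Then $\|g-\varphi\|_1\le\int|\varphi'|=2\varphi(0)<1/n$, so
$$\mathrm{TV}\big(\mathcal N(0,n^2I),\,g^{\otimes D}\big)\le \frac{D}{2n}.\tag{2}$$
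The numbers $\beta_k=\prod_{d<D}g(k_d)$, for $k\in\mathbb Z^{D-1}$, are positive and sum to one. Enumerate them and lay intervals of these lengths end to end. This partitions $[0,1)$ into intervals $[\alpha_k,\alpha_k+\beta_k)$.

**Numbering the cells.** Put $M=m^D$. Give the cell with corner $i\in\{0,\dots,m-1\}^D$ the base-$m$ address $\sum_d m^{D-d}i_d$. Let $h$ be the density on $[0,M)$ whose value on $[j,j+1)$ is the $p$-mass of the cell with address $j$. Let $G$ and $H$ be the distribution functions of $g$ and $h$. Then
$$\psi=H^{-1}\circ G:\ \mathbb R\to(0,M)$$
is an increasing bijection carrying $g$ to $h$. It is piecewise affine, with positive slopes and a locally finite set of breakpoints. We write $\psi'$ for its slope to the right.

**The sampler.** For $w\in\mathbb R^D$, define $k\in\mathbb Z^{D-1}$, $i\in\{0,\dots,m-1\}^D$ and $r\in[0,1)^D$ by
$$w_d=k_d+r_d\quad(d<D),\qquad \psi(w_D)=\sum_{d=1}^D m^{D-d}i_d+r_D,\tag{3}$$
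and set
$$S(w)=i+(\alpha_k+\beta_kr_1,\ r_2,\ \dots,\ r_D).$$
Suppose $w\sim g^{\otimes D}$. Then $k,i,r$ are independent, $k$ has probabilities $\beta_k$, $i$ selects a cell according to $p$, and $r$ is uniform. Hence $\alpha_k+\beta_kr_1$ is uniform on $[0,1)$ and independent of $(i,r_2,\dots,r_D)$. Therefore
$$w\sim g^{\otimes D}\quad\Longrightarrow\quad S(w)\sim p.\tag{4}$$

### 3.3 The Three Blocks

A block cannot apply the nonlinear map $\psi$ to a coordinate. It can, however, apply one affine piece of $\psi$ if an earlier coordinate tells it which piece to use. With this in mind, for $\varepsilon>0$ put
$$w=(z_1,\ \dots,\ z_{D-2},\ -z_D,\ z_{D-1}+\varepsilon z_D),$$
and define $k,i,r$ from $w$ by (3). Since $D\ge3$, we have $w_1=z_1$. Let $E$ be the event
$$\psi(w_D)=\psi(z_{D-1})+\varepsilon\,\psi'(z_{D-1})\,z_D.\tag{5}$$
Almost surely $z_{D-1}$ is not a breakpoint, and then (5) holds for all small $\varepsilon$. Thus $\Pr(E)\to1$ as $\varepsilon\to0$. We now give blocks $z\mapsto u\mapsto y\mapsto x$ such that $x=S(w)$ on $E$.

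**Write (forward).** Set $u_d=z_d$ for $d<D$, and
$$u_D=M\lfloor u_1\rfloor+\psi(u_{D-1})+\varepsilon\,\psi'(u_{D-1})\,z_D.$$
On $E$ this gives $u_D=Mk_1+\psi(w_D)$.

**Read (backward).** Set $y_D=u_D$. Divide by $M$ to write $y_D=M\hat k_1+t$ with $\hat k_1\in\mathbb Z$ and $t\in[0,M)$. Let $\hat\imath$ be the $D$ base-$m$ digits of $\lfloor t\rfloor$, and adopt the convention $\psi^{-1}(0)=0$. Set
$$\begin{aligned}
y_{D-1}&=\hat\imath_{D-1}+\big(u_{D-1}-\psi^{-1}(t)\big)/\varepsilon,\\
y_d&=\hat\imath_d+u_d\qquad\qquad(1<d<D-1),\\
y_1&=\hat\imath_1+\alpha_{\hat k}+\beta_{\hat k}\,(u_1-\hat k_1),
\end{aligned}$$
where $\hat k_d=\lfloor y_d\rfloor-\hat\imath_d$ for $1<d<D$. On $E$ we have $\hat k_1=k_1$, $t=\psi(w_D)$ and $\hat\imath=i$. Also $(u_{D-1}-w_D)/\varepsilon=-z_D=w_{D-1}$. Hence $y_d=i_d+w_d$ for all $1<d<D$. It follows that $\hat k=k$ and $y_1=i_1+\alpha_k+\beta_kr_1$.

**Erase (forward).** Set $x_1=y_1$. Let $\tilde k$ be the index whose interval $[\alpha_{\tilde k},\alpha_{\tilde k}+\beta_{\tilde k})$ contains the fractional part of $x_1$. Set
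$$x_d=y_d-\tilde k_d\quad(1<d<D),\qquad x_D=y_D-M\tilde k_1-\sum_{d<D}m^{D-d}\lfloor x_d\rfloor.$$
On $E$ we have $\tilde k=k$, so $x_d=i_d+r_d$ for $1<d<D$. Then $\lfloor x_d\rfloor=i_d$ for every $d<D$, and (3) gives $x_D=i_D+r_D$. The table summarizes the computation on $E$.

| After | Coordinate $1$ | Coordinates $1<d<D$ | Coordinate $D$ |
|---|---|---|---|
| Write | $k_1+r_1$ | $z_d$ | $Mk_1+\psi(w_D)$ |
| Read | $i_1+\alpha_k+\beta_kr_1$ | $i_d+k_d+r_d$ | $Mk_1+\psi(w_D)$ |
| Erase | $i_1+\alpha_k+\beta_kr_1$ | $i_d+r_d$ | $i_d+r_d$ |

All three maps are defined on the whole of $\mathbb R^D$. Their scales are positive, and their shifts and scales are Borel functions of coordinates already produced. They are therefore blocks, and $x=S(w)$ on $E$. By (4) and (2),
$$\mathrm{TV}(x,p)\ \le\ \Pr(E^c)+\mathrm{TV}\big(w,\,g^{\otimes D}\big)\ \le\ \Pr(E^c)+\mathrm{TV}\big(w,\,\mathcal N(0,n^2I)\big)+\frac{D}{2n}.$$
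The vector $w$ is a centered Gaussian whose covariance tends to $n^2I$ as $\varepsilon\to0$, so the middle term on the right tends to zero by Scheffé's lemma. Choosing $n$ large and then $\varepsilon$ small proves Proposition 1. $\square$

### 3.4 Dimensions One and Two

The construction uses two coordinates to evaluate $\psi$ and a third to absorb $k$. With fewer coordinates we obtain the following.

> **Proposition 2.** (a) For $D=1$, some continuous density has $L^1$ distance at least $1/2$ from every flow, of any depth.
>
> (b) For $D=2$, the conclusion of Proposition 1 holds for every $T\ge4$.
>
> (c) For $D=2$, every law with a density is a weak limit of laws of three-block flows with network conditioners.

*Proof.* See Appendix A.2. $\square$

## 4 Related Work

**Affine Flows of Constant Depth.** The statement studied here is due to Gu et al. (2025). The closest construction is that of Koehler et al. (2021, Theorem 1). They show that three affine couplings approximate, in $W_2$, any absolutely continuous law of bounded support in even dimension. We borrow from them the device of storing a rounded coordinate in the leading digits of another and decoding it in later layers. Their construction shrinks the rounding remainder until it is negligible in $W_2$. For $L^1$ approximation that remainder must instead have the correct density, which our sampler and identity (5) arrange. The sampler itself combines inverse transform sampling with the interval subdivision of arithmetic coding (Witten et al., 1987).

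Wehenkel and Louppe (2020) observed a jump in capacity at three affine layers. They also argued against universality at any depth, but that argument concerns exact representation and gives no lower bound on the approximation error.

**Deeper or Non-affine Flows.** Huang et al. (2018) obtain weak universality by replacing the affine maps with monotone networks. Teshima et al. (2020) and Ishikawa et al. (2023) derive universality from the structure of diffeomorphism groups, the latter also in total variation for suitable architectures. Draxler et al. (2024) add coupling blocks greedily. These three works allow linear mixing layers and do not fix the depth. For total variation results on continuous-time flows, see Ruiz-Balet and Zuazua (2024) and Álvarez-López et al. (2026).

## 5 Conclusion and Limitation

Three explicit blocks suffice to approximate any density in $L^1$ in every dimension $D\ge3$.

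The result falls short of the unrestricted statement of Gu et al. in two places. For $D=1$ that statement is false. For $(D,T)=(2,3)$ we prove only weak approximation, and we do not know whether $L^1$ approximation holds. As in the original proposition, tokens are scalars, and neither the size of the networks nor the range of their outputs is bounded. Our blocks become ill-conditioned as the error shrinks, so the proof gives no guarantee about training.

# Appendix

## A Derivations

### A.1 Proof of Lemma 1

**(a)** By symmetry, let the blocks be forward. Let $Z$ have density $\rho$. Substituting one coordinate at a time shows that $F(Z)$ has density
$$\rho\!\left(\Big(\frac{x_d-\mu_d(x_{<d})}{\sigma_d(x_{<d})}\Big)_{d\le D}\right)\prod_{d=1}^D\frac1{\sigma_d(x_{<d})}.$$
The same formula holds for $F_j(Z)$. If $\rho$ is continuous, these densities converge almost everywhere, and Scheffé's lemma applies. In general, choose $Z'$ with a continuous density and $\mathrm{TV}(Z,Z')<\eta$. Then $\limsup_j\mathrm{TV}(F_j(Z),F(Z))\le2\eta$, and $\eta$ is arbitrary.

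**(b)** By Lusin's theorem, a real Borel function on a cube agrees with a continuous function outside a set of arbitrarily small measure. So for each $j$ there are networks that approximate each conditioner of a given block to within $2^{-j}$ on $[-j,j]^{d-1}$, outside a set of measure at most $2^{-j}$. By the Borel–Cantelli lemma they converge almost everywhere. Now replace the blocks one at a time. The input of each block has a density, so (a) makes the error of each replacement as small as we wish. The subsequent blocks cannot increase it. $\square$

### A.2 Proof of Proposition 2

**Why $D=1$ Fails.** All conditioners are constants, so every flow has a Gaussian law $\nu$. Such a law satisfies $\nu[1,2]\ge\min(\nu[0,1],\nu[2,3])$. Let $p$ be a continuous density with mass $1/2$ on each of $[0,1]$ and $[2,3]$. Then $\eta=\mathrm{TV}(\nu,p)$ satisfies $\eta\ge\nu[1,2]\ge\frac12-\eta$. Hence $2\eta\ge\frac12$, which proves (a).

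**What Two Blocks Do in the Plane.** Call a law *$T$-reachable* if it is a $\mathrm{TV}$ limit of laws of $T$-block Borel flows that begin with a forward block. Such laws have densities and form a closed set. Applying a block of the next direction to one of them gives a $(T+1)$-reachable law.

Let $(a,b)$ have a density, and let $\tau:\mathbb R\to\mathbb R$ be Borel. Let $\chi:\mathbb R\to\mathbb R$ be strictly increasing and piecewise affine, with a locally finite set of breakpoints at which it may jump. Extend $\chi^{-1}$ by zero outside the range of $\chi$. Consider the forward and backward blocks
$$u=\big(a,\ \chi(a)+\varepsilon\chi'(a)\,b\big),\qquad y=\Big(\tau(u_2)+\frac{u_1-\chi^{-1}(u_2)}{\varepsilon},\ u_2\Big).$$
As in (5), with probability tending to one as $\varepsilon\to0$, we have $u_2=\chi(a+\varepsilon b)$. In that case $y=Q_{\chi,\tau}(a+\varepsilon b,b)$, where
$$Q_{\chi,\tau}(a,b)=\big(\tau(\chi(a))-b,\ \chi(a)\big).$$
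The shear $(a,b)\mapsto(a+\varepsilon b,b)$ is a backward block whose conditioners tend to those of the identity. By Lemma 1(a), the law of $y$ therefore tends in $\mathrm{TV}$ to the law of $Q_{\chi,\tau}(a,b)$. Thus each application of such a map costs two blocks.

Make the reductions of §3.1, and take $g,G,\psi$ from §3.2 with $D=2$. Write $\psi(z_1)=mi_1+v$, with $i_1$ an integer and $v\in[0,m)$. Put
$$X=\big(i_1+G(-z_2),\ v\big).$$
If $(z_1,-z_2)$ had density $g\otimes g$, then $X$ would have density $p$. So (2) gives $\mathrm{TV}(X,p)\le1/n$. Choose $R$ with $\Pr(|z_2|\ge R)\le1/n$. Applying $Q_{\psi,\tau}$ to $z$, with $\tau(t)=2R\lfloor t/m\rfloor$, shows that the law of
$$Y=(2Ri_1-z_2,\ mi_1+v)$$
is $2$-reachable.

**Why Four Blocks Suffice.** Define $\chi(2Rj+s)=j+G(s)$ for $j\in\mathbb Z$ and $-R\le s<R$. This map is strictly increasing and piecewise affine. Take $\tau(t)=m(\lfloor t\rfloor+1)$. When $|z_2|<R$ we have $\chi(Y_1)=X_1$, and so
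$$Q_{\chi,\tau}(Y)=(m-X_2,\ X_1).$$
Hence there is a $4$-reachable law within $2/n$ of the image of $p$ under a quarter turn of the square. The quarter turn permutes the histograms, and $n$ is arbitrary, so every histogram is $4$-reachable. Identity blocks and Lemma 1(b) now give (b).

**Why Three Blocks Suffice Weakly.** Apply to $Y$ the forward block
$$x_1=\tfrac12+\frac{Y_1}{2R},\qquad x_2=Y_2-m\lfloor x_1\rfloor.$$
The law of $x$ is $3$-reachable. When $|z_2|<R$, the points $x$ and $X$ lie in the same cell. Undo the rescaling of §3.1, and let $\Delta$ be the diameter of a cell. For every bounded $1$-Lipschitz function $f$,
$$\Big|\mathbb E f(x)-\int fp\,\Big|\le\Delta+\frac{4\|f\|_\infty}{n}.$$
The histogram can be chosen arbitrarily close to the target and with arbitrarily small cells. Letting $n\to\infty$ and applying Lemma 1(b) proves (c). $\square$
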